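# Sharp Bounds between the Return Time Entropy and the Entropy Rate of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The return time entropy $J$ and the entropy rate $H$ are two measures of how unpredictable a Markovian patrol is. For chains with $n$ states and unitary travel times, Duan, George and Bullo proved that $H\le J\le nH$. This paper strengthens both inequalities and treats general integer travel times.

For reversible chains with unitary travel times, we prove $J\le(\frac13\log_2(1/\pi_{\min})+13)H$, where $\pi_{\min}$ is the smallest stationary probability. The constant $\frac13$ is optimal: the supremum of $J/H$ over symmetric chains is $\frac13\log_2 n+O(1)$. With an extra term for the net flow, the bound covers all irreducible chains. As a consequence, the optimal values of the two entropies on an undirected graph agree up to a logarithmic factor. We also find the best constant in the lower bound for every $n$ and every out-degree. Finally, we prove $J\ge H$ for arbitrary integer travel times and identify all cases of equality.

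## I. Introduction

*Problem description and motivation:* Consider a robot that patrols a graph according to a Markov chain. An observer of the whole route faces an uncertainty given by the entropy rate $H$. An intruder waiting at one node sees only the times between visits, and the stationary average of their entropies is the return time entropy $J$. For a prescribed stationary distribution, maximizing $H$ is a convex program, whereas $J$ is an infinite series that is optimized by local methods. It is therefore useful to know exactly how much $H$ says about $J$.

*Literature review:* Duan, George and Bullo [1] introduced $J$. For unitary travel times they proved [1, Theorem 13]
$$H\le J\le nH, \tag{1}$$
with equality on the left only for permutation matrices. They read the factor $n$ as evidence that the two design problems are very different. Their upper bound rests on the trajectory entropy formula of Ekroot and Cover [2]. Entropy rate maximization is studied in [3], and software for maximizing $J$ is described in [4]. The survey [5] again compares the two entropies only on unweighted graphs. We know of no earlier improvement of (1).

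Several of our tools are classical. Lemma 13 refines the first-step argument of [1]. For unitary travel times, its first inequality is a form of Birch's bound for functions of Markov chains [6]. Lemma 12 compares entropy with the extropy of Lad *et al.* [7], using a convex–concave reduction of the kind found in [8]. The recursion in Lemma 15 expresses the standard comparison of a walk with its lift to the covering tree, and we bound it as in the Dirichlet principle; see [9] for these methods and [10] for related bounds on closed walks. To our knowledge, the resulting sharp inequality between escape probability and entropy rate is new.

*Contributions:* This paper makes four contributions. First, we prove an upper bound on $J$ for all irreducible chains. For reversible chains it replaces the factor $n$ in (1) by a logarithm with the optimal leading constant. Second, we deduce that on undirected graphs, maximizing $H$ also maximizes $J$ up to a logarithmic factor, even against nonreversible competitors. Third, we replace the constant $1$ in (1) by the best possible constant. Fourth, we extend the lower bound in (1) to arbitrary integer travel times and characterize equality, which now occurs for chains that are not deterministic.

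*Paper organization:* Section II gives the definitions and examples. Section III states the main theorem and proves the lower bounds. Section IV proves the upper bound and its optimality. Section V lists open questions.

### Notation and useful lemmas

Logarithms are natural unless a base is shown, and $0\log0=0$. We write $\mathbb H$ for Shannon entropy, $I$ for mutual information, and
$$h(x)=-x\log x-(1-x)\log(1-x),\qquad \kappa=\frac1{3\log 2}.$$
We use three known results.

**Lemma 1** (Gibbs' inequality [11]). *Let $p$ be a distribution with finite entropy on a countable set, and let $q\ge0$ satisfy $\sum_y q_y\le Z$. Then $\mathbb H(p)\le\log Z-\sum_yp_y\log q_y$, with equality if and only if $q=Zp$.*

**Lemma 2** (Entropy of return paths [2, Theorem 1]). *In a finite irreducible chain with stationary distribution $\pi$ and entropy rate $H$, the path from $i$ up to the first return to $i$ has entropy $H/\pi_i$.*

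**Lemma 3** (Random 4-regular graphs [12], [13]). *Attach four half-edges to each of $n$ nodes and pair them uniformly at random. As $n\to\infty$,*

*(i) the resulting graph is simple with probability bounded away from zero, and conditioned on this it is uniform among simple 4-regular graphs;*

*(ii) for each $\epsilon>0$, with probability tending to one, all adjacency eigenvalues of a uniform simple 4-regular graph, other than the largest, have modulus at most $2\sqrt3+\epsilon$.*

## II. Problem formulation

### A. Return times and the two entropies

Let $\mathcal G=\{V,\mathcal E,W\}$ be a directed graph on $V=\{1,\dots,n\}$, $n\ge2$, with self-loops allowed. Each edge $(i,j)$ has an integer travel time $w_{ij}\in[1,w_{\max}]$. The travel times are *unitary* if $w_{\max}=1$.

Throughout, $(X_k)$ is an irreducible Markov chain whose transition matrix $P=(p_{ij})$ vanishes outside $\mathcal E$. Its stationary distribution is $\pi$, and $\pi_{\min}=\min_i\pi_i$. For the chain started at $i$, put
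$$N_{ij}=\min\{k\ge1: X_k=j\},\qquad T_{ij}=\sum_{k=0}^{N_{ij}-1}w_{X_kX_{k+1}}.$$
These variables have exponential tails, hence finite entropy, and $\mathbb E[N_{ii}]=1/\pi_i$. The return time entropy and the entropy rate are
$$J(P)=\sum_i\pi_i\mathbb H(T_{ii}),\qquad H(P)=-\sum_{i,j}c_{ij}\log p_{ij},$$
where $c_{ij}=\pi_ip_{ij}$. We omit the argument $P$ when it is clear. Since $1-x\le-\log x$,
$$\sum_{i,j}c_{ij}(1-p_{ij})\le H. \tag{2}$$

### B. Net flow and two classes of patrols

**Definition 4** (Net flow). With $s_{ij}=\min\{c_{ij},c_{ji}\}$, the *net flow* of $P$ is
$$\delta=\frac12\sum_{i,j}|c_{ij}-c_{ji}|=1-\sum_{i,j}s_{ij}\in[0,1].$$
The chain is reversible exactly when $\delta=0$.

**Definition 5** (Unambiguous travel times). The travel times are *unambiguous* for $P$ if $\mathbb P(T_{ij}=w_{ij})=p_{ij}$ whenever $p_{ij}>0$.

This holds if each edge is strictly faster than every detour between its endpoints. In particular, it holds for unitary travel times.

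**Definition 6** (Circular patrol). The pair $(P,W)$ is a *circular patrol* if there are a positive integer $D$, integers $\theta_1,\dots,\theta_n$ that are distinct modulo $D$, and $\rho_1,\dots,\rho_n\in(0,1]$ such that, for each $i$, the walk started from $i$ at time $\theta_i$ has two properties:

- it arrives at $j$ only at times $t\equiv\theta_j\pmod D$;
- the events "it arrives at $j$ at time $t$", for $j\in V$ and $t>\theta_i$ with $t\equiv\theta_j$, are mutually independent and have probabilities $\rho_j$.

In words, the robot moves around a circle at constant speed and tosses a coin at each node to decide whether to visit it.

For integers $d\ge2$, define
$$\gamma_d=\frac{d\,h(1/d)}{\log d}=1+\frac{(d-1)\log\frac d{d-1}}{\log d}>1 .$$

**Examples 7** (Three extremal chains).

(i) (Circle with skipped nodes) Take $D=n$, $\theta_j=j$, $\rho_n=1$, and $\rho_j=1/2$ for $j<n$. No move lasts more than one lap, so $w_{ij}$ is the element of $\{1,\dots,n\}$ congruent to $j-i$. This is a circular patrol with $H>0$.

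(ii) (One random choice per lap) Let $2\le d\le n$ and take unitary travel times. Arrange one class of $d$ nodes and $n-d$ singleton classes in a cycle of length $D=n-d+1$. At each step, move to a uniform node of the next class. Then $H=(\log d)/D$. The singletons have deterministic return times. For the other nodes, whose total mass is $1/D$, the variable $T_{ii}/D$ is geometric with entropy $d\,h(1/d)$. Hence $J=\gamma_dH$.

(iii) (Directed cycle with one loop) Take a directed cycle on $n\ge3$ nodes with unitary travel times, and add one self-loop of probability $1-1/n$. Each return path is determined by its length, so Lemma 2 gives $J=nH$. Here $\pi_{\min}=1/(2n-1)$, $\delta=n/(2n-1)$, and $H=\delta\,h(1/n)$. Thus $J\sim\delta\log n$.

**Problem 1** (Optimal comparison of the two entropies). Find the best lower and upper bounds on $J/H$, and determine how they depend on reversibility and on the travel times.

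## III. Relations between the return time entropy and the entropy rate

### A. Main result

**Theorem 8** (Sharp relations between the two entropies). *Let $P$ be an irreducible chain on $\mathcal G$.*

*(i) For arbitrary travel times, $H\le J\le nH$. Moreover, $J=H$ if and only if $(P,W)$ is a circular patrol.*

*(ii) Suppose the travel times are unambiguous and each row of $P$ has at most $d$ nonzero entries, where $2\le d\le n$. Then*
$$J\ge\gamma_dH .$$
*For every such $d$ and $n$, equality holds for some chain with unitary travel times and $H>0$.*

*(iii) Let $L=\min\{1/\pi_{\min},\,n/(H+\delta)\}$, with $n/0=\infty$. For arbitrary travel times,*
$$J\le(\kappa H+5\delta)\log L+(H+\delta)(\log w_{\max}+13). \tag{3}$$
*In particular, if $P$ is reversible and the travel times are unitary, then*
$$J\le\Big(\tfrac13\log_2\frac1{\pi_{\min}}+13\Big)H. \tag{4}$$

*(iv) For every sufficiently large $n$, there is a symmetric chain on $n$ nodes with unitary travel times, $H>0$, and*
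$$J\ge\big(\tfrac13\log_2n-1\big)H .$$

The four parts are proved in Lemmas 11, 13, 16 and 17, respectively.

**Remark 9** (Comparison with (1)). Consider unitary travel times and $H>0$. By (ii), the minimum of $J/H$ over chains with $n$ states is exactly $\gamma_n$. By (iii) and (iv), for large $n$,
$$\tfrac13\log_2n-1\le\sup_{P=P^\top}\frac{J(P)}{H(P)}\le\tfrac13\log_2n+13,$$
whereas (1) gives only the upper bound $n$. Examples 7(iii) shows that the factor $n$ cannot be lowered for all chains, and that (3) needs a term of order $\delta\log L$. We do not claim that the constants $5$ and $13$ are optimal.

The theorem also compares the two design problems, with no reversibility assumption.

**Corollary 10** (Optimal values on undirected graphs). *Suppose that $\mathcal E$ is symmetric. Let $J^\star$ and $H^\star$ be the suprema of $J$ and $H$ over the irreducible chains on $\mathcal G$ with a given feasible stationary distribution $\pi$. Then*
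$$H^\star\le J^\star\le C H^\star,\qquad C=11\log\frac1{\pi_{\min}}+3\log w_{\max}+39 .$$
*Every chain that attains $H^\star$ satisfies $J\ge J^\star/C$.*

*Proof.* Let $P$ be feasible, and let $p^*_{ij}=c_{ji}/\pi_i$ define its time reversal. Then $\bar P=(P+P^*)/2$ is feasible, and
$$\sum_j\bar p_{ij}^2\le\frac12+\frac12\sum_j\min\{p_{ij},p_{ij}^*\}.$$
Applying (2) to $\bar P$ gives $H^\star\ge H(\bar P)\ge\delta(P)/2$. Now insert $\delta\le2H^\star$ and $H\le H^\star$ in (3), and use $\kappa<1$. The other assertions follow from Theorem 8(i). ∎

### B. Lower bound with arbitrary travel times

The visits to each node form a renewal process. We compare the walk with a model in which these $n$ processes are independent, and identify $J-H$ as a relative entropy.

**Lemma 11** (Bounds with arbitrary travel times). *For every irreducible $P$,*

*(i) $H\le J\le nH$;*

*(ii) $J=H$ if and only if $(P,W)$ is a circular patrol.*

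*Proof.* Regarding (i), $T_{ii}$ is a function of the return path. As in [1], Lemma 2 then gives $J\le nH$.

For the lower bound, take the stationary chain $(X_k)_{k\in\mathbb Z}$. Let the *age* $A_k(l)$ be the travel time from the last visit to $l$, at or before step $k$, up to step $k$. The only zero entry of the vector $A_k$ is at $X_k$. Put
$$F_l(t)=\mathbb P(T_{ll}=t),\qquad S_l(t)=\mathbb P(T_{ll}>t),\qquad \Phi_k=-\sum_l\log S_l(A_k(l)).$$
Suppose the last visit to $l$ was $r$ steps before step $k$. Then $S_l(A_k(l))$ is at least the probability of the path followed since that visit. This is at least $p_*^r$, where $p_*$ is the smallest positive entry of $P$. Since $r$ has finite mean, $\Phi_k$ is integrable, and stationarity gives $\mathbb E[\Phi_1]=\mathbb E[\Phi_0]$.

Given $A_0$, let $R_1,\dots,R_n$ be independent, where $R_l$ has the law of $T_{ll}-A_0(l)$ conditioned on $T_{ll}>A_0(l)$. For each $j$ with $p_{X_0j}>0$, let $q_j$ be the conditional probability that $R_j=w_{X_0j}<R_l$ for all $l\ne j$. Explicitly,
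$$q_j=\frac{F_j(A_0(j)+w_{X_0j})}{S_j(A_0(j))}\prod_{l\ne j}\frac{S_l(A_0(l)+w_{X_0j})}{S_l(A_0(l))}.$$
These events are disjoint, so $\sum_jq_j\le1$. Since $S_j(0)=1$,
$$-\log q_{X_1}=-\log F_{X_1}\big(A_0(X_1)+w_{X_0X_1}\big)+\Phi_1-\Phi_0 .$$

The argument of $F_{X_1}$ is the duration of the return path that ends at step $1$. A given return path of $j$ ends at step $1$ with probability $\pi_j$ times the product of its transition probabilities. Hence, given $X_1=j$, this duration has the law of $T_{jj}$. Taking expectations gives $\mathbb E[-\log q_{X_1}]=J$. Therefore
$$J-H=\mathbb E\Big[\sum_jp_{X_0j}\log\frac{p_{X_0j}}{q_j}\Big]\ge0 \tag{5}$$
by Lemma 1. Equality holds if and only if, almost surely, $q_j=p_{X_0j}$ for all $j$ with $p_{X_0j}>0$.

Regarding (ii), first consider a circular patrol. Each $T_{ll}/D$ is geometric, and $A_0(l)\equiv\theta_{X_0}-\theta_l\pmod D$. Thus $R_l$ has the law of $T_{X_0l}$. For a fixed starting node, these $n$ hitting times are independent by Definition 6. Hence $q_j=p_{X_0j}$ and $J=H$.

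Conversely, suppose $J=H$. Start $n$ independent renewal processes, with gap laws $F_l$, from an age vector that has positive probability and has its zero entry at $i$. By equality in (5), the first renewal is almost surely unique. With probability $p_{ij}$, it belongs to process $j$ and occurs after time $w_{ij}$. Given this outcome, the residual times are again independent, with the laws prescribed by the new age vector. That vector also has positive probability. By induction, the renewal processes reproduce the walk started at $i$. We conclude that, for every starting node, the sets $\mathcal V_1,\dots,\mathcal V_n$ of arrival times at the nodes are independent.

Let $D$ be the greatest common divisor of the durations of all closed walks of positive probability. We use the usual periodicity facts for irreducible chains:

- $D$ is the greatest common divisor of the support of each $T_{jj}$;
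- there are integers $\theta_j$ with $w_{ij}\equiv\theta_j-\theta_i\pmod D$ whenever $p_{ij}>0$;
- if the walk starts from $i$ at time $\theta_i$, then $\mathbb P(t\in\mathcal V_j)>0$ for all large $t\equiv\theta_j$.

The sets $\mathcal V_j$ are independent and disjoint, so the $\theta_j$ must be distinct modulo $D$.

Fix $l\ne j$, start the walk from $j$, and choose $b\in\{1,\dots,D-1\}$ with $b\equiv\theta_j-\theta_l$. Let $r\ge1$ satisfy $\mathbb P(T_{jj}\ge rD)>0$. For a large $t\equiv\theta_j$, let $E$ be the event that the last visit to $j$ before $t$ occurs at $t-rD$. This event has positive probability and is determined by time $t-b$. Independence and the Markov property give
$$\begin{aligned}\mathbb P(T_{jj}=rD\mid T_{jj}\ge rD)&=\mathbb P(t\in\mathcal V_j\mid E)\\&=\mathbb P(t\in\mathcal V_j\mid E,\ t-b\in\mathcal V_l)=\mathbb P(T_{lj}=b).\end{aligned}$$
The right side does not depend on $r$. So $T_{jj}/D$ is geometric with some parameter $\rho_j\in(0,1]$, and $\mathcal V_j$ is a Bernoulli process on its residue class.

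Conditioning on $t-b\in\mathcal V_l$ restarts the walk at $l$ and does not change the law of $\mathcal V_j$. The same Bernoulli description therefore holds from every starting node. Together with the independence of the sets $\mathcal V_j$, this is Definition 6. ∎

### C. Lower bound with unambiguous travel times

**Lemma 12** (Sum of binary entropies). *For $d\ge2$, every probability vector $p\in\mathbb R^d$ satisfies $\sum_jh(p_j)\ge\gamma_d\mathbb H(p)$.*

*Proof.* For $d=2$ this is an identity. Let $d\ge3$ and $\vartheta=\gamma_d-1$. Then $\vartheta\le1/\log d<1$. Bernoulli's inequality gives $(1+\frac1{d-1})^{(d-1)^2}>d$, that is, $(d-1)\vartheta>1$.

We must show $\sum_j\psi(p_j)\ge0$, where
$$\psi(x)=\vartheta x\log x-(1-x)\log(1-x).$$
Since $\psi''(x)=\vartheta/x-1/(1-x)$, the function $\psi$ is strictly convex up to $x^*=\vartheta/(1+\vartheta)$ and strictly concave afterwards.

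Take a minimizer of $\sum_j\psi(p_j)$ over the simplex. At most one coordinate exceeds $x^*$, since moving two such coordinates apart would lower the sum. By strict convexity, all coordinates other than a largest one have a common value $x\le1/d$. It remains to prove
$$\Psi(x):=(d-1)\psi(x)+\psi(1-(d-1)x)\ge0\quad\text{on }[0,1/d].$$
We have $\Psi(0)=\Psi(1/d)=\Psi'(1/d)=0$ and
$$\Psi''(x)=\frac{d-1}{x}\Big(\frac{\vartheta}{1-(d-1)x}-\frac1{1-x}\Big).$$
This has the sign of the affine function $\vartheta(1-x)-1+(d-1)x$, which is negative at $0$ and positive at $1/d$. So $\Psi$ is first concave and then convex. On the convex part, it lies above its zero tangent at $1/d$. On the concave part, it is nonnegative because it is so at both endpoints. ∎

**Lemma 13** (Optimal lower bound). *Under the assumptions of Theorem 8(ii),*
$$J\ge\sum_{i,j}\pi_ih(p_{ij})\ge\gamma_dH,$$
*and both inequalities are equalities for Examples 7(ii).*

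*Proof.* For the chain started at $i$, conditioning on the first step gives
$$\mathbb H(T_{ij})=I(X_1;T_{ij})+\sum_{k\ne j}p_{ik}\mathbb H(T_{kj}).$$
Multiply by $\pi_i$, sum over $i$, and use stationarity to cancel the terms with $k\neq j$. This leaves
$$\pi_j\mathbb H(T_{jj})=\sum_i\pi_iI(X_1;T_{ij}).$$
By Definition 5, the indicator of $\{X_1=j\}$ is almost surely a function of $T_{ij}$. It is also a function of $X_1$, so $I(X_1;T_{ij})\ge h(p_{ij})$. Sum over $j$ and apply Lemma 12 to each row. The last assertion holds because $J=\gamma_dH$ in that example. ∎

## IV. The logarithmic upper bound and its optimality

The logarithmic term in $J$ comes from long excursions. We show that, for a reversible chain, their stationary probability is essentially at most $\kappa H$. This value is attained on the 4-regular tree, where the escape probability is $2/3=\kappa\log4$.

### A. Weights for one row of the transition matrix

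Define
$$\Omega(a,m)=\big(a-\tfrac52\big)^2+\big(m-\tfrac52\big)^2+\tfrac16(3a-m-5)^2 .$$
Expanding both sides verifies the identity
$$\begin{aligned}&\Omega(a,m)+\Omega(a',m')-(a-m')^2-(a'-m)^2\\&\qquad=\tfrac16(3a-m-3a'+m')^2+\tfrac13(3a+m-10)(3a'+m'-10).\end{aligned} \tag{6}$$
We will use (6) to split the cost of an edge between its endpoints. The next lemma bounds the cost assigned to one node by the entropy of its row.

**Lemma 14** (Row weights). *For every probability vector $p$, there are $\mu\in[2,\frac52]$ and numbers $a_j\in[0,4]$ such that, with $m_j=\mu\sqrt{p_j}$,*

*(i) $a_j^2\ge6+\mu^2(1-p_j)$ and $3a_j+m_j\ge10$ for all $j$;*

*(ii) $\sum_jp_j\Omega(a_j,m_j)\le6\kappa\,\mathbb H(p)$.*

*Proof.* We take $a_j=\alpha-\beta\sqrt{p_j}$, with parameters given by one of four rules. The last column is $\omega_r(t)=\Omega(\alpha-\beta t,\mu t)$. All entries in this table are exact.

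| Rule $r$ | $\mu$ | $\alpha$ | $\beta$ | $\omega_r(t)$ |
|---|---|---|---|---|
| 1 | $2$ | $10/3$ | $2/3$ | $\frac49(5-4t)^2$ |
| 2 | $9/4$ | $3.6$ | $0.93$ | $\frac{196}{15}-23.04\,t+10.161\,t^2$ |
| 3 | $5/2$ | $175/48$ | $35/48$ | $\frac{25}{4608}(2477-4322\,t+1925\,t^2)$ |
| 4 | $5/2$ | $35/8$ | $15/8$ | $\frac{7975}{384}(1-t)^2$ |

Let $p_{\max}=\max_jp_j$ and $Z=\sum_j\min\{1,36p_j\}$. There are three cases.

- **Case A:** $p_{\max}\le9/16$ and $Z\ge4$. Use rule 1 for all entries.
- **Case B:** $p_{\max}\le9/16$ and $Z<4$. Use rule 2 for all entries.
- **Case C:** $p_{\max}>9/16$. Use rule 4 for the largest entry and rule 3 for the others.

In each case, $\mu$ is the same for all entries. Also $a_j\in[0,4]$, because rule 4 is used only when $\sqrt{p_j}>3/4$.

Regarding (i), for all real $t$,
$$(\alpha-\beta t)^2+\mu^2t^2\ge\frac{\alpha^2\mu^2}{\beta^2+\mu^2}\ge6+\mu^2 .$$
The last step is an equality for rules 1, 3 and 4. For rule 2 it reads $65.61/5.9274\ge11.0625$. Taking $t=\sqrt{p_j}$ gives the first claim. The second holds because, for each rule, the affine function $3(\alpha-\beta t)+\mu t$ is at least $10$ at $t=0$ and at $t=1$.

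Regarding (ii), put $K=6\kappa=2.88539\ldots$ and
$$\varphi_r(x)=-Kx\log x-x\,\omega_r(\sqrt x).$$
We need the sum of the terms $\varphi_r(p_j)$ to be nonnegative. We claim that there are $\lambda,\nu>0$ such that
$$\varphi_1(x)\ge\lambda\big(\tfrac14\min\{1,36x\}-x\big)\quad\text{on }[0,\tfrac9{16}], \tag{7}$$
$$\varphi_2(x)\ge0\ \text{ on }[0,\tfrac1{36}],\qquad \varphi_2(x)\ge\nu(x-0.32)\ \text{ on }[\tfrac1{36},\tfrac9{16}], \tag{8}$$
$$\varphi_3(x)\ge-0.46\,x\ \text{ on }[0,\tfrac7{16}],\qquad \varphi_4(x)\ge0.46\,(1-x)\ \text{ on }[\tfrac9{16},1]. \tag{9}$$

These bounds suffice. In Case A, (7) bounds the sum below by $\lambda(Z/4-1)\ge0$. In Case B, let $k\le3$ be the number of entries that are at least $1/36$. The other entries have total mass $(Z-k)/36<(4-k)/36$. By (8), the sum is at least
$$\nu\Big(1-\frac{4-k}{36}-0.32k\Big)\ge\nu\Big(\frac{35}{36}-0.96\Big)>0 .$$
In Case C, the bounds in (9) add up to zero.

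It remains to prove (7)–(9). Write $\omega_r(t)=b_0-b_1t+b_2t^2$ and $t=\sqrt x$. Then
$$x\varphi_r''(x)=-K+\tfrac34b_1t-2b_2t^2 . \tag{10}$$
This is a concave quadratic in $t$, so $\varphi_r$ is convex on a single interval and concave on either side of it.

Let $\ell_r$ be the tangent to $\varphi_r$ at a point $x_0\in(\frac1{36},\frac9{16})$ with $\varphi_r''(x_0)>0$. Then $\varphi_r\ge\ell_r$ on the interval of convexity. If this inequality also holds at $1/36$ and $9/16$, concavity on the remaining pieces extends it to all of $[\frac1{36},\frac9{16}]$. The required values, with computed decimals rounded to four places, are as follows.

| $r$ | $x_0$ | $x_0\varphi_r''(x_0)$ | $\varphi_r(x_0)$ | $\varphi_r'(x_0)$ | $(\varphi_r-\ell_r)(\frac1{36})$ | $(\varphi_r-\ell_r)(\frac9{16})$ |
|---|---|---|---|---|---|---|
| 1 | $1/4$ | $0.2257$ | $0$ (exact) | $\frac83-K$ | $0.0068$ | $0.0022$ |
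| 2 | $0.54^2$ | $0.5199$ | $-0.0094$ | $0.3403$ | $0.1222$ | $0.0060$ |

Set $\lambda=K-8/3$ and $\nu=\varphi_2'(0.54^2)$. Then $\ell_1(x)=\lambda(\frac14-x)$, and $\ell_2$ vanishes at $0.3191\ldots<0.32$. This proves (7) and (8) on $[\frac1{36},\frac9{16}]$.

For $r=1,2$ we have $b_1/8\le2.88<K$, so (10) shows that $\varphi_r$ is concave on $[0,\frac1{36}]$. There (7) and (8) follow from their validity at the endpoints, using $\varphi_r(0)=0$ and $\varphi_2(1/36)=0.0230\ldots>0$.

For rule 3, consider $\Delta(t)=\varphi_3(t^2)/t^2=-2K\log t-\omega_3(t)$. The quadratic $t\Delta'(t)=-2K+b_1t-2b_2t^2$ has roots $t_1=0.36437\ldots$ and $t_2=0.7582\ldots>\sqrt{7/16}$. Thus $\Delta$ decreases on $(0,t_1]$ and increases on $[t_1,t_2]$. Its minimum on $(0,t_2]$ is $\Delta(t_1)=-0.455\ldots>-0.46$.

For rule 4, (10) equals $-K+b_2t(\frac32-2t)$, which is negative for $t\ge3/4$. So $\varphi_4$ is concave on $[\frac9{16},1]$. At the endpoints, $\varphi_4(1)=0$ and $\varphi_4(9/16)=0.203\ldots>0.46\cdot\frac7{16}=0.20125$. This proves (9). ∎

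### B. Escape probabilities and the entropy rate

Put $M_i=\max\{N_{ii}-2,0\}$. For $z$ close to one, $\mathbb E[1-z^{M_i}]$ is a smoothed probability that the excursion from $i$ is long.

**Lemma 15** (Escape inequality). *For every irreducible $P$ and every $z\in(0,1)$,*
$$\sum_i\pi_i\mathbb E[1-z^{M_i}]\le\kappa H+5\delta+\tfrac{25}{24}(1-z^2)H. \tag{11}$$

*Proof.* Let $f_{ji}=\mathbb E[z^{N_{ji}-1}]$ and $g_{ji}=1-f_{ji}\in[0,1]$. Conditioning on the first step gives $\mathbb E[1-z^{M_i}]=\sum_{j\ne i}p_{ij}g_{ji}$. It is therefore enough to bound $\sum_{i,j}c_{ij}g_{ji}$.

A walk from $k$ reaches $i$ no later than its first visit to $i$ after step $N_{kj}$. By the strong Markov property, $\mathbb E[z^{N_{ki}}]\ge z^2f_{kj}f_{ji}$ for all $i,j,k$, distinct or not. Hence
$$f_{ji}=p_{ji}+\sum_{k\ne i}p_{jk}\mathbb E[z^{N_{ki}}]\ge p_{ji}+z^2f_{ji}\sum_{k\ne i}p_{jk}f_{kj}.$$
With $r_{ji}=\sum_{k\ne i}p_{jk}(1-z^2f_{kj})$, we have $p_{ji}+r_{ji}>0$, and the last inequality becomes
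$$g_{ji}\le\frac{r_{ji}}{p_{ji}+r_{ji}}. \tag{12}$$

Apply Lemma 14 to each row $i$ of $P$, obtaining $\mu_i$, $a_{ij}$ and $m_{ij}$. Put
$$\sigma_{ij}=\sum_{k\ne j}m_{ik}^2=\mu_i^2(1-p_{ij}).$$
Then $a_{ij}^2\ge6+\sigma_{ij}$ and $\sigma_{ij}\le\frac{25}4(1-p_{ij})$.

For $p,r\ge0$ with $p+r>0$, the minimum over $m$ of $p(a-m)^2+rm^2$ is $a^2pr/(p+r)$. Combine this with (12) and with $1-z^2f_{kj}\le g_{kj}+1-z^2$ to obtain
$$p_{ji}\big[a_{ij}^2g_{ji}-(a_{ij}-m_{ji})^2\big]\le m_{ji}^2\sum_{k\ne i}p_{jk}(g_{kj}+1-z^2).$$
Multiply by $\pi_j$ and sum over $i$ and $j$. On the right, the sum of $m_{ji}^2$ over $i\ne k$ is $\sigma_{jk}$. Renaming the indices there and using (2), we get
$$\sum_{i,j}c_{ji}\big[a_{ij}^2g_{ji}-(a_{ij}-m_{ji})^2\big]\le\sum_{i,j}c_{ij}\sigma_{ij}g_{ji}+\tfrac{25}4(1-z^2)H. \tag{13}$$

We now replace $c_{ji}$ and $c_{ij}$ by $s_{ij}$. In each case the differences are nonnegative and sum to $\delta$. The bracket in (13) is at least $-16$, and $\sigma_{ij}g_{ji}\le25/4$. Since $a_{ij}^2-\sigma_{ij}\ge6$,
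$$6\sum_{i,j}s_{ij}g_{ji}\le\sum_{i,j}s_{ij}(a_{ij}-m_{ji})^2+\tfrac{89}4\delta+\tfrac{25}4(1-z^2)H .$$
The array $s$ is symmetric and $\Omega\ge0$. Thus (6) and Lemma 14 give
$$\sum_{i,j}s_{ij}(a_{ij}-m_{ji})^2\le\sum_{i,j}s_{ij}\Omega(a_{ij},m_{ij})\le\sum_{i,j}c_{ij}\Omega(a_{ij},m_{ij})\le6\kappa H.$$
Finally, $\sum_{i,j}c_{ij}g_{ji}\le\sum_{i,j}s_{ij}g_{ji}+\delta$ and $89/24+1<5$. This proves (11). ∎

### C. From escape probabilities to the return time entropy

**Lemma 16** (Logarithmic upper bound). *Inequality (3) holds for every irreducible $P$ and arbitrary travel times.*

*Proof.* Put $B=H+\delta$, $u_i=\mathbb P(M_i\ge1)$, and $u=\sum_i\pi_iu_i$. For the chain started at $i$, the event $\{M_i\ge1\}$ implies $X_2\ne i$. So, by (2),
$$u\le\sum_{i,j}c_{ij}(1-p_{ji})\le\delta+\sum_{i,j}c_{ji}(1-p_{ji})\le B. \tag{14}$$
This event is also determined by $(X_1,X_2)$, so
$$-\sum_i\pi_iu_i\log u_i\le\sum_i\pi_i\mathbb H(X_1,X_2\mid X_0=i)=2H. \tag{15}$$

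We first bound a truncated logarithmic moment. For an integer $M\ge1$ and a real $R\ge1$,
$$\int_0^{1-1/R}\frac{1-z^M}{1-z}\,dz=\sum_{k=1}^M\frac{(1-1/R)^k}k\ge\sum_{1\le k\le\min\{M,R\}}\Big(\frac1k-\frac1R\Big)\ge\log\min\{M,R\}-1 .$$
Dividing (11) by $1-z$ and integrating over the same interval therefore gives
$$\sum_i\pi_i\mathbb E\big[\log\min\{M_i,R\};\,M_i\ge1\big]\le(\kappa H+5\delta)\log R+\tfrac{25}{16}H+u. \tag{16}$$

Next we bound the entropies. On $\{M_i=0\}$, the pair $(X_1,X_2)$ determines $T_{ii}$. By the chain rule,
$$J\le2H+\sum_{i:u_i>0}\pi_iu_i\,\mathbb H(T_{ii}\mid M_i\ge1).$$
On $\{M_i\ge1\}$, we have $T_{ii}\le w_{\max}(M_i+2)\le3w_{\max}M_i$. So $Y_i=\lceil T_{ii}/(3w_{\max})\rceil$ lies in $\{1,\dots,M_i\}$. Given $Y_i$, there are at most $3w_{\max}$ possible values of $T_{ii}$.

For any $\Lambda_i\ge1$, the weights $q_y=e^{-y/\Lambda_i}/\min\{y^2,\Lambda_i\}$ satisfy
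$$\sum_{y\ge1}q_y\le\sum_{y\ge1}\frac1{y^2}+\frac1{\Lambda_i}\sum_{y\ge1}e^{-y/\Lambda_i}<1.65+1<e .$$
Apply Lemma 1 to the conditional law of $Y_i$. Using $Y_i\le M_i$ and $\pi_i\mathbb E[M_i]\le1$, we obtain
$$J\le2H+u\big(1+\log(3w_{\max})\big)+\sum_{i:u_i>0}\Big(\frac1{\Lambda_i}+\pi_i\mathbb E\big[\log\min\{M_i^2,\Lambda_i\};\,M_i\ge1\big]\Big). \tag{17}$$

Note that $L\ge1$, since $B\le\log n+1\le n$. If $L=1/\pi_{\min}$, choose $\Lambda_i=L/u_i$, so that $\sum_i1/\Lambda_i\le u\le B$. Otherwise choose $\Lambda_i=L=n/B$, so that again $\sum_i1/\Lambda_i\le B$. In both cases,
$$\log\min\{M_i^2,\Lambda_i\}\le2\log\min\{M_i,\sqrt L\}-\log u_i .$$
Insert (14), (15), and (16) with $R=\sqrt L$ into (17). The result is
$$J\le(\kappa H+5\delta)\log L+B\log w_{\max}+\big(2+(1+\log3)+1+\tfrac{25}8+2+2\big)B .$$
The last coefficient is less than $13$. ∎

### D. Optimality of the constant 1/3

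**Lemma 17** (Walks on 4-regular expanders). *For all large $n$, there is a connected 4-regular graph on $n$ nodes whose simple random walk, with unitary travel times, has $H=\log4$ and*
$$\frac JH\ge\frac13\log_2n-\frac13-o(1).$$

*Proof.* Let $r=\lfloor\frac14\log_3n\rfloor$, and call a node *good* if its ball of radius $r$ is a tree. Exploring this ball in the pairing model reveals $O(3^r)$ pairs. Each closes a cycle with probability $O(3^r/n)$. A given node therefore fails to be good with probability $O(9^r/n)=O(n^{-1/2})$.

By Lemma 3 and Markov's inequality, for all large $n$ there is a simple 4-regular graph with two properties. All but $O(\sqrt n)$ of its nodes are good, and all nontrivial eigenvalues of its transition matrix $P$ have modulus at most $0.9$. This graph is connected, $P$ is symmetric, and $H=\log 4$. The spectral decomposition gives
$$\mathbb P(N_{ii}=k)\le(P^k)_{ii}\le\frac1n+0.9^k .$$

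Let $s=\lceil10\log n\rceil$, so that $\mathbb P(N_{ii}=k)\le2/n$ for $k>s$. From a good node $i$, the first $r$ steps are those of the walk on the infinite 4-regular tree. That walk returns to its starting point with probability $1/3$. Hence
$$\mathbb P(N_{ii}\le s)\le\frac13+\frac sn+10\cdot0.9^r=\frac13+o\Big(\frac1{\log n}\Big).$$
It follows that, uniformly over good nodes,
$$\mathbb H(T_{ii})\ge\mathbb P(N_{ii}>s)\log\frac n2\ge\frac23\log\frac n2-o(1).$$
Averaging over the nodes gives $J\ge\frac23\log\frac n2-o(1)$. Division by $\log4$ completes the proof. ∎

On these graphs with uniform $\pi$, we have $H^\star=\log4$. The logarithmic order of the bound on $J^\star/H^\star$ in Corollary 10 is therefore also optimal.

## V. Conclusion

For unitary travel times, the smallest ratio of return time entropy to entropy rate on $n$ nodes is exactly $\gamma_n$. The supremum of this ratio over symmetric chains is $\frac13\log_2n+O(1)$. With general travel times, the smallest ratio is $1$, and it is attained precisely by the circular patrols of positive entropy. When $1/\pi_{\min}$ and $w_{\max}$ are polynomial in $n$, a ratio of more than logarithmic order requires a net flow that is large compared with the entropy rate. Under the same conditions, such a gap never occurs between the optimal values on an undirected graph.

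Three questions remain. First, Examples 7(iii) and (3) place the best coefficient of $\delta\log L$ between $1$ and $5$, and we do not know its value. Second, we have not determined the sharp nonlinear relation between $H$ and $J/\log n$ for symmetric chains with $H>\log4$. Third, it would be useful to know whether a convex program can approximate $J^\star$ within a constant factor.
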